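\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,parskip}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\GB}{\mathrm{GB}}
\newcommand{\post}{\mathrm{post}}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\Law}{Law}
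\DeclareMathOperator{\sym}{sym}

\title{Location--Scale Calibration with Non-Smooth Losses in Diverging Dimension: The Exact Limiting Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Location--scale calibration maps generalized posterior draws affinely to a sandwich Gaussian law. It is known to succeed in total variation when the dimension $p$ is fixed and the learning rate $\eta$ stays in a compact interval.
We determine its limiting error for ridge-penalized, possibly misspecified regression with a non-smooth convex loss, for all $p\le n^{1-\delta}$ and uniformly over learning rates that may vanish or diverge polynomially.
If the loss has singularities of order $\beta\in[1,2]$, the error is $2\Phi(\tau/2)-1+o_p(1)$, where $\tau^2$ is explicit and of order $\eta^{3/2-\beta}p^{\beta+1/2}n^{1/2-\beta}$.
No affine map, however it is chosen from the data, does asymptotically better.
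At a fixed learning rate, calibration therefore succeeds exactly when $p=o(n^{3/5})$ for Huber regression and exactly when $p=o(n^{1/3})$ for quantile regression.
Raising the learning rate extends the first range, whereas lowering it extends the second.
\end{abstract}
\noindent\textit{Keywords: Bernstein--von Mises; Critical dimension; Generalized Bayes; Huber regression; Learning rate; Open-faced sandwich; Quantile regression.}

\section{Introduction}

A generalized posterior weights a prior by an exponentiated empirical loss, so a target parameter can be learned without a full sampling model \citep{chernozhukov2003,bissiri2016}.
Its spread is set by the curvature of the loss and by a learning rate $\eta$, and it usually differs from the sampling variability of the corresponding estimator.
A common remedy is to recenter and linearly rescale the draws.
This can produce any mean and covariance, but it cannot change the shape of the distribution.
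Its success thus depends on how close the posterior is to the Gaussian family.
The question is delicate when there are many parameters and the loss has kinks, as the Huber and quantile losses do.

One line of work tunes the scalar $\eta$ to a frequentist criterion \citep{syring2019,tanaka2026}.
Matrix corrections include the open-faced sandwich of \citet{shaby2014} and the adjustment of \citet{yang2016} for quantile regression.
\citet[Theorem~3.3]{tamano2025} proved that location--scale calibrated draws converge in total variation to the sandwich Gaussian, for fixed $p$ and uniformly over a compact interval of learning rates.
They verified this for ridge-penalized Huber regression and left diverging dimension open.
In fixed dimension, \citet{ray2026} study vanishing and diverging learning rates.
For smooth log-posteriors in growing dimension, the Laplace approximation has error of order $p/\sqrt n$, which is tight in general \citep{katsevich2023a,katsevich2023b}, and \citet{katsevich2024} prove the same upper bound for the variational Gaussian.
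\citet{katsevich2026} go beyond $p^2=o(n)$ with nonlinear polynomial maps, under bounds on further derivatives.
These results do not apply to losses with kinks.
For non-smooth criteria, \citet{belloni2009} and \citet{zhao2026} give sufficient conditions and upper bounds for normal approximation.

In this paper, we solve the diverging-dimension problem for ridge-penalized regression with a class of non-smooth losses that includes the Huber, expectile, $L^\beta$, and quantile losses.
First, we find the limiting total-variation error of the calibration, including its constant, for all $p\le n^{1-\delta}$ and uniformly over $p/n^{1-\delta}\le\eta\le n^{1-\delta}/p$.
Second, we show that standardizing by the posterior mean and covariance is asymptotically optimal among all affine maps.
Third, we deduce a necessary and sufficient condition for the error to vanish.
For the Huber loss this condition is $p^5=o(\eta n^3)$, which allows $p^2/n\to\infty$ at a fixed learning rate although the loss is not twice differentiable.
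For the quantile loss it is $\eta p^3=o(n)$.

\section{Problem setup}
\label{sec:setting}

We begin with the model.
The data $\cD_n$ consist of $n$ independent copies $(x_i,y_i)$ of $(x,y)\in\RR^p\times\RR$, whose law and dimension may depend on $n$.
For a loss $\ell$, a fixed $\lambda>0$, a positive definite matrix $Q$, and a log-prior factor $r_n$, let
\begin{equation}
\begin{gathered}
\Pi_n^\eta(\dd\theta)\propto\exp\{-\eta nG_n(\theta)+r_n(\theta)\}\dd\theta,\\
G_n(\theta)=\frac1n\sum_{i=1}^n\ell(y_i-x_i^\top\theta)+\frac\lambda2\theta^\top Q\theta .
\end{gathered}
\end{equation}
The target $\theta^\lambda$ minimizes $G=\EE G_n$, and $f^\lambda$ denotes the density of $y-x^\top\theta^\lambda$.
The penalized curvature and the effective dimension are
\[
J_\lambda^\ast=\nabla^2G(\theta^\lambda),\qquad d_n=\tr\{(J_\lambda^\ast)^{-1}S\},\qquad\text{where }S=\EE[xx^\top].
\]
Under the conditions below these are well defined, and $d_n/p$ is bounded above and away from zero.

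We write $\|\cdot\|$ for Euclidean and spectral norms, $\|\cdot\|_1$ for the $\ell_1$ norm, and $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor.
Total variation is $\|P-P'\|_{\TV}=\sup_B|P(B)-P'(B)|$, and $\Phi$ is the standard normal distribution function.
Suprema and data-dependent choices are taken to be measurable.

The first condition describes the singularities of the loss.
\begin{assumption}[Loss with knots of order $\beta$]
\label{ass:loss}
The loss is a fixed convex function of the form
\[
\ell(t)=\ell_0(t)+\sum_{j=1}^{j_0}\rho_j(t-c_j),\qquad \rho_j(t)=a_j^+\max(t,0)^\beta+a_j^-\max(-t,0)^\beta .
\]
Here $1\le\beta\le2$, $\ell_0$ is a polynomial of degree at most two, the knots $c_j$ are distinct, and
\[
A_j=\Gamma(\beta+1)^2\{(a_j^+)^2+(a_j^-)^2-2a_j^+a_j^-\cos(\pi\beta)\}>0 .
\]
\end{assumption}
Positivity of $A_j$ says only that $\rho_j$ is not a polynomial.
Quantile losses have $\beta=1$, the loss $|t|^\beta$ with $\beta<2$ has order $\beta$, and the Huber and asymmetric expectile losses have $\beta=2$.

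The second condition concerns the sampling law and the penalty.
\begin{assumption}[Design, responses, and penalty]
\label{ass:data}
For a constant $K$ independent of $n$:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\|\EE x\|\le K$, $S\succeq K^{-1}I_p$, and $x$ satisfies the logarithmic Sobolev inequality $\EE[F^2\log F^2]\le K\EE\|\nabla F\|^2$ for smooth $F=F(x)$ with $\EE F^2=1$;
\item $\EE y^4\le K$, and $y$ has a conditional density $f(\cdot\mid x)$ that is bounded by $K$ and $K$-Lipschitz;
\item $K^{-1}I_p\preceq Q\preceq KI_p$ and $\sum_jf^\lambda(c_j)\ge K^{-1}$.
\end{enumerate}
\end{assumption}
Part (i) covers well-conditioned Gaussian and strongly log-concave designs, with or without an intercept.
The regression function need not be linear, and the errors may be asymmetric and heteroscedastic.

The third condition specifies the asymptotic regime.
\begin{assumption}[Dimension, learning rates, and prior]
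\label{ass:rates}
For a fixed $\delta\in(0,1)$, we have $1\le p\le n^{1-\delta}$, and the nonempty deterministic set of learning rates satisfies
\[
\cE_n\subset[\,p/n^{1-\delta},\ n^{1-\delta}/p\,].
\]
The function $r_n$ is $L_n$-Lipschitz on $\RR^p$, with $L_n^2=o(n\inf\cE_n)$.
\end{assumption}
If $p=o(n^{1-\delta})$, every fixed compact interval in $(0,\infty)$ is eventually allowed, and the prior condition then reads $L_n=o(\sqrt n)$.

\section{Main results}
\label{sec:main}

This section identifies the limiting calibration error and shows that it is the smallest attainable by an affine map.
The proofs are in Section~\ref{supp:main}.

We start with the distance from the posterior to the Gaussian family.
Let $\theta_{\GB}$ and $\Sigma_{\post}$ be the mean and covariance of $\Pi_n^\eta$, and define
\begin{equation}
\label{eq:tau}
\begin{gathered}
\tau_n(\eta)^2=\frac{\Gamma(5/2-\beta)}{2\pi(2\beta+1)}\Bigl\{\sum_jA_jf^\lambda(c_j)\Bigr\}\frac{\eta^{3/2-\beta}\,d_n^{\beta+1/2}}{n^{\beta-1/2}},\\
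T_n(\eta)=2\Phi\{\tau_n(\eta)/2\}-1 .
\end{gathered}
\end{equation}

\begin{proposition}[Distance to the Gaussian family]
\label{prop:main}
Under Assumptions~\ref{ass:loss}--\ref{ass:rates},
\begin{gather*}
\sup_{\eta\in\cE_n}\Bigl|\,\|\Pi_n^\eta-N(\theta_{\GB},\Sigma_{\post})\|_{\TV}-T_n(\eta)\Bigr|\to_p0,\\
\sup_{\eta\in\cE_n}\Bigl|\,\inf_{\mu,\ \Sigma\succ0}\|\Pi_n^\eta-N(\mu,\Sigma)\|_{\TV}-T_n(\eta)\Bigr|\to_p0 .
\end{gather*}
\end{proposition}
The order of $\tau_n$ has a simple interpretation.
Under the posterior, each residual fluctuates on the scale $h=\{d_n/(\eta n)\}^{1/2}$.
About $nh$ residuals lie that close to a knot, and each adds to the log-density a term of size $\eta h^\beta$ that no quadratic can absorb.
The proof shows that these terms add like independent variables, with total variance of order $\eta^2nh^{2\beta+1}$, even though they far outnumber the parameters.

We now calibrate.
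Let $\tilde\theta_n$ be any data-measurable output center and $V_n\succ0$ any data-measurable target covariance.
The main examples are the sandwich matrix $(J_\lambda^\ast)^{-1}K^\ast(J_\lambda^\ast)^{-1}$, where $K^\ast\succ0$ is the covariance of the loss gradient at $\theta^\lambda$, and its estimators.
We use the map of \citet[Section~4]{tamano2025} with exact posterior moments,
\begin{equation}
\label{eq:map}
\theta^{(\eta)}_{\mathrm{calib}}=\tilde\theta_n+V_n^{1/2}(n\Sigma_{\post})^{-1/2}(\theta-\theta_{\GB}),\qquad\theta\sim\Pi_n^\eta .
\end{equation}
Its error is
\[
\Delta_n(\eta)=\bigl\|\Law\{\sqrt n(\theta^{(\eta)}_{\mathrm{calib}}-\tilde\theta_n)\mid\cD_n\}-N(0,V_n)\bigr\|_{\TV}.
\]
Let $\Delta_n^\ast(\eta)$ be the infimum of this distance when \eqref{eq:map} is replaced by an arbitrary affine function of $\theta$, chosen separately for each data set and each $\eta$.

\begin{theorem}[Exact error and optimality of location--scale calibration]
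\label{thm:main}
Under Assumptions~\ref{ass:loss}--\ref{ass:rates},
\[
\sup_{\eta\in\cE_n}|\Delta_n(\eta)-T_n(\eta)|\to_p0,\qquad
\sup_{\eta\in\cE_n}|\Delta_n^\ast(\eta)-T_n(\eta)|\to_p0 .
\]
\end{theorem}
For fixed $p$ and a fixed compact interval of rates, $T_n\to0$ uniformly, and we recover the conclusion of \citet{tamano2025} for this model.
In general, the theorem says exactly how far that conclusion extends.

\begin{corollary}[Critical dimension and learning rates]
\label{cor:threshold}
Under Assumptions~\ref{ass:loss}--\ref{ass:rates}, put $R_n(\eta)=\eta^{3-2\beta}p^{2\beta+1}/n^{2\beta-1}$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\sup_{\cE_n}\Delta_n\to_p0$ if and only if $\sup_{\cE_n}R_n\to0$. The same holds for $\Delta_n^\ast$.
\item If $\inf_{\cE_n}R_n\to\infty$, then $\inf_{\cE_n}\Delta_n^\ast\to_p1$.
\end{enumerate}
On a fixed compact interval of rates, the condition in (i) is $p=o\{n^{(2\beta-1)/(2\beta+1)}\}$.
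\end{corollary}
At the critical dimension, the limiting error decreases in $\eta$ when $\beta>3/2$ and increases in $\eta$ when $\beta<3/2$.
Invariance to the learning rate is thus lost there for every $\beta\ne3/2$.

Below the critical dimension, calibrated intervals inherit the coverage of Wald intervals.
\begin{corollary}[Calibrated intervals]
\label{cor:coverage}
Under Assumptions~\ref{ass:loss}--\ref{ass:rates}, let $\eta_n\in\cE_n$ be selected from the data with $R_n(\eta_n)\to_p0$.
Suppose that deterministic vectors $v_n\ne0$ satisfy $\sqrt n\,v_n^\top(\tilde\theta_n-\theta^\lambda)/(v_n^\top V_nv_n)^{1/2}\to_dN(0,1)$.
Then the equal-tailed calibrated interval of level $1-\alpha$ covers $v_n^\top\theta^\lambda$ with probability tending to $1-\alpha$.
\end{corollary}

\section{Practical plug-in calibration}
\label{sec:plugin}

This section replaces the exact posterior moments by Monte Carlo estimates.
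The proof is in Section~\ref{supp:plugin}.

Let $\eta_n\in\cE_n$ be selected from the data.
Let $\hat\theta_{\GB}$ and $\hat\Sigma_{\post}$ be the sample mean and covariance, with divisor $D_n$, of $D_n$ conditionally independent pilot draws from $\Pi_n^{\eta_n}$.
Apply \eqref{eq:map}, with these estimates, to a fresh draw.
Write $\hat\Delta_n$ for the resulting error, conditionally on the data and the pilot draws.

\begin{proposition}[Estimated calibration]
\label{prop:plugin}
Under Assumptions~\ref{ass:loss}--\ref{ass:rates}, if $D_n/p^2\to\infty$, then $\hat\Delta_n-T_n(\eta_n)\to_p0$.
\end{proposition}

\begin{remark}[Other centers and matrix roots]
The infimum $\Delta_n^\ast$ includes the open-faced sandwich of \citet{shaby2014}, the curvature-based map in \citet[equation~(3.1)]{tamano2025}, and every other choice of center and matrix square root.
None of them improves asymptotically on the plug-in map, whose standardization uses no derivative of the loss.
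\end{remark}

\section{Illustrations}

We evaluate \eqref{eq:tau} for three losses.

\subsection{Huber regression}
The Huber loss is $\ell(t)=\{t^2-\max(t-c,0)^2-\max(-t-c,0)^2\}/2$.
It has $\beta=2$, knots $\pm c$, and $A_1=A_2=1$, so
\[
\tau_n(\eta)^2=\frac{f^\lambda(c)+f^\lambda(-c)}{10\sqrt\pi}\Bigl(\frac{d_n^5}{\eta n^3}\Bigr)^{1/2}.
\]
This is the example of \citet[Section~5]{tamano2025}, with clusters of size one and a growing number of covariates.
At a fixed learning rate, the error vanishes exactly when $p=o(n^{3/5})$.
In larger dimensions, it vanishes along exactly those rates in $\cE_n$ for which $\eta n^3/p^5\to\infty$.

\subsection{Quantile and $L^{3/2}$ regression}
The quantile loss at any level has $\beta=1$, one knot at zero, and $A_1=1$, so
\[
\tau_n(\eta)^2=\frac{f^\lambda(0)}{12\sqrt\pi}\Bigl(\frac{\eta\,d_n^3}{n}\Bigr)^{1/2}.
\]
The critical dimension at a fixed rate is $n^{1/3}$.
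With $r_n\equiv0$, tempering to $\eta=p/n^{1-\delta}$ makes the error vanish whenever $p=o(n^{1/2-\delta/4})$.
The loss $|t|^{3/2}$ separates the two behaviors: it gives $\tau_n(\eta)^2=9f^\lambda(0)d_n^2/(64n)$, which does not involve $\eta$.

\section{Discussion}

For losses with knots, the accuracy of affine calibration is governed by one number, $\tau_n(\eta)$.
It depends on the sampling law only through the effective dimension and the residual density at the knots.
It also gives the learning rate a role that the fixed-dimensional theory does not show: once the scale has been corrected, $\eta$ controls the shape.

The results have several limitations.
They concern independent regression data with $\lambda>0$, whereas the fixed-dimensional theorem of \citet{tamano2025} also allows dependent data and general locally smooth losses.
We identify the limit of the error but give no rate for the remainder.
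Theorem~\ref{thm:main} compares the draws with the chosen Gaussian target.
Frequentist validity of that target is a separate hypothesis in Corollary~\ref{cor:coverage}, and in high dimension it may require a bias-corrected center.
Finally, the lower bound concerns the joint law and does not exclude accurate low-dimensional marginals above the critical dimension.

\begin{thebibliography}{99}\small
\bibitem[Adamczak et~al.(2011)]{adamczak2011} Adamczak, R., Litvak, A.~E., Pajor, A., and Tomczak-Jaegermann, N. (2011). Restricted isometry property of matrices with independent columns and neighborly polytopes by random sampling. \emph{Constr. Approx.}, 34, 61--88.
\bibitem[Adamczak and Wolff(2015)]{adamczak2015} Adamczak, R. and Wolff, P. (2015). Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. \emph{Probab. Theory Related Fields}, 162, 531--586.
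\bibitem[Aida and Stroock(1994)]{aida1994} Aida, S. and Stroock, D. (1994). Moment estimates derived from Poincar\'e and logarithmic Sobolev inequalities. \emph{Math. Res. Lett.}, 1, 75--86.
\bibitem[Bakry et~al.(2014)]{bakry2014} Bakry, D., Gentil, I., and Ledoux, M. (2014). \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer.
\bibitem[Belloni and Chernozhukov(2009)]{belloni2009} Belloni, A. and Chernozhukov, V. (2009). On the computational complexity of MCMC-based estimators in large samples. \emph{Ann. Statist.}, 37, 2011--2055.
\bibitem[Bissiri et~al.(2016)]{bissiri2016} Bissiri, P.~G., Holmes, C.~C., and Walker, S.~G. (2016). A general framework for updating belief distributions. \emph{J. R. Stat. Soc. B}, 78, 1103--1130.
\bibitem[Boucheron et~al.(2005)]{boucheron2005} Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.}, 9, 323--375.
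\bibitem[Brazitikos et~al.(2014)]{brazitikos2014} Brazitikos, S., Giannopoulos, A., Valettas, P., and Vritsiou, B.-H. (2014). \emph{Geometry of Isotropic Convex Bodies}. American Mathematical Society.
\bibitem[Chatterjee(2009)]{chatterjee2009} Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab. Theory Related Fields}, 143, 1--40.
\bibitem[Chernozhukov and Hong(2003)]{chernozhukov2003} Chernozhukov, V. and Hong, H. (2003). An MCMC approach to classical estimation. \emph{J. Econometrics}, 115, 293--346.
\bibitem[Katsevich(2023a)]{katsevich2023a} Katsevich, A. (2023a). Tight bounds on the Laplace approximation accuracy in high dimensions. arXiv:2305.17604.
\bibitem[Katsevich(2023b)]{katsevich2023b} Katsevich, A. (2023b). Improved dimension dependence in the Bernstein von Mises theorem via a new Laplace approximation bound. arXiv:2308.06899.
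\bibitem[Katsevich and Katsevich(2026)]{katsevich2026} Katsevich, A. and Katsevich, A. (2026). High-dimensional Laplace asymptotics up to the concentration threshold. arXiv:2602.23151.
\bibitem[Katsevich and Rigollet(2024)]{katsevich2024} Katsevich, A. and Rigollet, P. (2024). On the approximation accuracy of Gaussian variational inference. \emph{Ann. Statist.}, 52, 1384--1409.
\bibitem[Nourdin et~al.(2009)]{nourdin2009} Nourdin, I., Peccati, G., and Reinert, G. (2009). Second order Poincar\'e inequalities and CLTs on Wiener space. \emph{J. Funct. Anal.}, 257, 593--609.
\bibitem[Oliveira(2016)]{oliveira2016} Oliveira, R.~I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probab. Theory Related Fields}, 166, 1175--1194.
\bibitem[Ray et~al.(2026)]{ray2026} Ray, R., Avella Medina, M., and Rush, C. (2026). Statistical guarantees for data-driven posterior tempering. arXiv:2601.09122.
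\bibitem[Shaby(2014)]{shaby2014} Shaby, B.~A. (2014). The open-faced sandwich adjustment for MCMC using estimating functions. \emph{J. Comput. Graph. Statist.}, 23, 853--876.
\bibitem[Syring and Martin(2019)]{syring2019} Syring, N. and Martin, R. (2019). Calibrating general posterior credible regions. \emph{Biometrika}, 106, 479--486.
\bibitem[Tamano and Tomo(2025)]{tamano2025} Tamano, S. and Tomo, Y. (2025). Location--scale calibration for generalized posteriors. arXiv:2511.15320.
\bibitem[Tanaka(2026)]{tanaka2026} Tanaka, M. (2026). Learning rate selection for generalized posteriors via infinitesimal-jackknife variance matching. arXiv:2610.39684.
\bibitem[Yang et~al.(2016)]{yang2016} Yang, Y., Wang, H.~J., and He, X. (2016). Posterior inference in Bayesian quantile regression with asymmetric Laplace likelihood. \emph{Int. Stat. Rev.}, 84, 327--344.
\bibitem[Zhao and Tang(2026)]{zhao2026} Zhao, W. and Tang, R. (2026). Subsampling approximations to Gibbs posteriors with non-smooth losses. arXiv:2611.38721.
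\end{thebibliography}

\clearpage
\appendix
\begin{center}{\Large\bfseries Supplement}\end{center}

\section{Uniform bounds for the design and the residuals}
\label{supp:emp}

This section contains all the arguments that involve the randomness of the data.
The bounds are uniform, so they can later be applied to Gaussian laws chosen from the data.

\subsection{Conventions and reductions}
Constants $C$ may change between occurrences.
They depend only on $\ell,K,\lambda,\delta$ and on quantities declared fixed.
The symbol $\Lambda$ stands for a factor $C(\log n)^C$, and $\xi$ is a standard normal variable.

We use two standard facts \citep[Chapters~4--5]{bakry2014}.
A logarithmic Sobolev inequality implies the Poincar\'e inequality and sub-Gaussian concentration of Lipschitz functions.
A law with $\kappa$-strongly convex potential satisfies
\begin{equation}
\label{eq:slc}
\var F\le\kappa^{-1}\EE\|\nabla F\|^2,\qquad \EE e^{F-\EE F}\le e^{\operatorname{Lip}(F)^2/(2\kappa)} .
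\end{equation}
By the first fact, $x$ is uniformly sub-Gaussian and $S\preceq CI_p$.
Moreover, for a polynomial map $F$ into a Euclidean space and $q\ge2$,
\begin{equation}
\label{eq:AS}
\{\EE\|F(x)-\EE F(x)\|^q\}^{1/q}\le C\sqrt q\,\{\EE\|\nabla F(x)\|_F^q\}^{1/q}.
\end{equation}
The scalar inequality, for locally Lipschitz functions, is due to \citet{aida1994}.
To get \eqref{eq:AS}, apply it to $\|F-\EE F\|$ and bound the mean of this function by the Poincar\'e inequality.

The distributional derivative $\ell''$ is a nonnegative measure.
It is the sum of a finite measure and a measure whose density is bounded and of bounded variation.
Hence $\psi(t\mid x)=\int f(t+v\mid x)\,\ell''(\dd v)$ is bounded and Lipschitz in $t$, uniformly in $x$, and
\[
\nabla^2G(\theta)=\EE[\psi(x^\top\theta\mid x)xx^\top]+\lambda Q .
\]
Thus $C^{-1}I_p\preceq J_\lambda^\ast\preceq CI_p$.
Proposition~\ref{prop:main} is invariant under linear reparameterization, so after changing constants we assume that
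\[
J_\lambda^\ast=I_p,\qquad d:=d_n=\tr S .
\]
Both $G$ and $G_n$ are $\kappa$-strongly convex for a fixed $\kappa>0$.
Since $|\ell'(t)|\le C(1+|t|)$, we have $\|\theta^\lambda\|\le\|\nabla G(0)\|/\kappa\le C$ and $\EE\|\nabla G_n(\theta^\lambda)\|^2\le Cp/n$.
By Markov's inequality and strong convexity, the minimizer $\check\theta$ of $G_n$ satisfies, with probability tending to one,
\begin{equation}
\label{eq:cons}
\|\nabla G_n(\theta^\lambda)\|+\|\check\theta-\theta^\lambda\|\le\Lambda\sqrt{p/n}.
\end{equation}

Put $N=\eta n$, $h=\sqrt{d/N}$, $m=nh$, and $\tau_n=\tau_n(\eta)$.
Uniformly over $\cE_n$,
\begin{equation}
\label{eq:scales}
h+\frac pm\le Cn^{-\delta/2},\qquad \eta h^\beta m=dh^{\beta-1},\qquad \tau_n^2\asymp\eta^2h^{2\beta}m=\frac{d^2h^{2\beta-2}}m .
\end{equation}
Finally, write $e_i(\theta)=y_i-x_i^\top\theta$ and $\tilde x=(1,x^\top)^\top$.

\subsection{Sums of tensor powers}
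The next lemma is a restricted isometry bound.
Its proof follows ideas of \citet{adamczak2011}, the moment iteration of \citet{adamczak2015}, and Maurey's sampling argument as used by \citet{oliveira2016}.

\begin{lemma}[Near orthogonality]
\label{lem:tensor}
Fix $k\ge3$. With probability tending to one, for all $a\in\RR^n$,
\begin{equation}
\label{eq:low}
\begin{split}
\Bigl\|\sum_ia_i\tilde x_i\Bigr\|&\le\Lambda(\sqrt p\,\|a\|+\|a\|_1),\\
\Bigl\|\sum_ia_i(x_ix_i^\top-S)\Bigr\|_F&\le\Lambda(p\|a\|+\|a\|_1).
\end{split}
\end{equation}
If $p\ge n^{\delta/4}$, then also $\max_i|\|x_i\|^2/d-1|=o(1)$, $\max_{i\ne l}|x_i^\top x_l|\le\Lambda\sqrt p$, and
\begin{equation}
\label{eq:high}
\Bigl|d^{-k/2}\Bigl\|\sum_ia_ix_i^{\otimes k}\Bigr\|_F-\|a\|\Bigr|
\le o(1)\|a\|+\frac{\Lambda\|a\|_1}{p^{5/4}}+\frac Cp\Bigl\|\sum_ia_i\tilde x_i\Bigr\| .
\end{equation}
\end{lemma}

\begin{proof}
Concentration and a union bound give $\max_i|\|x_i\|-\sqrt d|\le\Lambda$ and the bound on inner products.

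Now let $k\ge1$ be fixed.
For $k\ne3$ let $\varphi=x^{\otimes k}-\EE x^{\otimes k}$.
For $k=3$ let $\varphi$ be the centered version of $x^{\otimes3}-3\sym(x\otimes S)$, where $\sym$ denotes symmetrization.
Put $\varsigma_k=1$ for $k\le3$ and $\varsigma_k=p^{(k-1)/4}$ for $k\ge4$.
We claim that every linear map $A$ from $k$-tensors to a Euclidean space satisfies
\begin{equation}
\label{eq:weak}
(\EE\|A\varphi\|^q)^{1/q}\le Cq^{k/2}\varsigma_k\|A\|_F\qquad(q\ge2).
\end{equation}
We may take $A$ symmetric in its $k$ arguments.
For $k=1,2,3$, the gradient of $A\varphi$ is $A$, $2A[x]$, and $3A[xx^\top-S]$, respectively, where brackets denote contraction.
The claim follows for these $k$ by successive use of \eqref{eq:AS}.
In general, $\|\EE x^{\otimes k}\|_F^2=\EE(x_1^\top x_2)^k\le Cp^{k/2}$.
Induction with \eqref{eq:AS} then bounds the $L^q$ norm of $Ax^{\otimes k}$ by $Cq^{k/2}p^{k/4}\|A\|_F$.
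This bound at order $k-1$ and \eqref{eq:AS} prove \eqref{eq:weak} for $k\ge4$.
Taking $q=\log n$, we obtain $P\{|\langle A,\varphi\rangle|>t_0\|A\|_F\}\le n^{-17}$ for each tensor $A$, with $t_0=\Lambda\varsigma_k$.

Write $Y(a)=\sum_ia_i\varphi_i$.
For a sign vector $u\in\{-1,0,1\}^n$ with nonempty support $I$, call $i\notin I$ exceptional if $|\langle\varphi_i,Y(u)\rangle|>t_0\|Y(u)\|_F$.
Conditionally on the observations in $I$, more than $|I|/4$ indices are exceptional with probability at most $(n\cdot n^{-17})^{|I|/4}=n^{-4|I|}$.
There are at most $(2n)^l$ sign vectors with $|I|=l$.
Hence, with probability $1-O(n^{-3})$, every $u$ has at most $|I|/4$ exceptional indices.
We work on this event.

Let $O$ be the Gram matrix of the $\varphi_i$ with its diagonal set to zero, and let $R=\max_i\|\varphi_i\|_F$.
Let $\alpha_s$ and $\epsilon_s$ be the suprema of $\|Y(v)\|_F$ and $|v^\top Ov|$ over unit vectors with at most $s$ nonzero entries.
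Then $\alpha_s^2\le R^2+\epsilon_s$.
Let $q_s$ be the maximum of $|u^\top Ou'|/(\|u\|\|u'\|)$ over nonzero sign vectors with disjoint supports of size at most $s$.
For such a pair, assume $\|u\|\le\|u'\|$ and split $u'$ according to whether an index is exceptional for $u$.
The exceptional part has norm at most $\|u'\|/2$, so
\[
q_s\le q_s/2+t_0\sqrt s\,\alpha_s .
\]
A unit vector with ordered absolute entries $v_1^\ast\ge v_2^\ast\ge\cdots$ equals $\sum_l(v_l^\ast-v_{l+1}^\ast)u_l$, where $u_l$ is the sign vector of its $l$ largest entries.
Summation by parts and Cauchy--Schwarz give $\sum_l(v_l^\ast-v_{l+1}^\ast)\sqrt l\le\{\log(en)\}^{1/2}$.
Also, $v^\top Ov=4\EE[v_I^\top Ov_{I^c}]$, where $v_I$ is the restriction of $v$ to a uniformly random subset $I$.
Therefore $\epsilon_s\le2\log(en)q_s\le t_1\sqrt s\,\alpha_s$ with $t_1=4t_0\log(en)$, and so
\[
\epsilon_s\le t_1\sqrt s\,R+t_1^2s .
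\]

Given $a\ne0$, take $s=\lceil2\|a\|_1^2/\|a\|^2\rceil$.
Let $v$ be the average of $s$ independent vectors, each equal to $\|a\|_1\operatorname{sign}(a_i)$ times the $i$th coordinate vector with probability $|a_i|/\|a\|_1$.
Then $\EE[v^\top Ov]=(1-1/s)a^\top Oa$ and $\EE\|v\|^2\le\|a\|^2+\|a\|_1^2/s$. It follows that
\[
\Bigl|\|Y(a)\|_F^2-\sum_ia_i^2\|\varphi_i\|_F^2\Bigr|=|a^\top Oa|\le3\epsilon_s\|a\|^2\le C(t_1R\|a\|\|a\|_1+t_1^2\|a\|_1^2).
\]
Since $R\le\Lambda p^{k/2}$, the cases $k=1,2$ give \eqref{eq:low}.

Suppose that $p\ge n^{\delta/4}$ and $k\ge3$.
Then $\|\varphi_i\|_F=\{1+o(1)\}d^{k/2}$ uniformly in $i$, and the last display yields
\[
\bigl|\|Y(a)\|_F-d^{k/2}\|a\|\bigr|\le o(1)d^{k/2}\|a\|+Ct_1\|a\|_1 .
\]
Here $t_1d^{-k/2}\le\Lambda p^{-5/4}$.
It remains to restore the subtracted terms.
For $k\ge4$, their norm is at most $Cp^{k/4}|\sum_ia_i|$, and $p^{k/4}\le p^{k/2-1}$.
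For $k=3$, \eqref{eq:weak} at order two and Cauchy--Schwarz give $\|\EE[(v^\top x)(xx^\top-S)]\|_F\le C$ for unit $v$.
Summing squares over a basis and using $\|S\|_F\le C\sqrt p$, we get $\|\EE x^{\otimes3}\|_F\le C\sqrt p$.
The subtracted terms thus have norm at most $C\sqrt p\,\|\sum_ia_i\tilde x_i\|$.
This proves \eqref{eq:high}.
\end{proof}

For weights $b_i\ge0$, apply the first bound in \eqref{eq:low} to $a_i=\sqrt{b_i}\,v_i$ and maximize over unit $v$. This gives
\begin{equation}
\label{eq:weighted}
\Bigl\|\sum_ib_i\tilde x_i\tilde x_i^\top\Bigr\|\le\Lambda\Bigl(p\max_ib_i+\sum_ib_i\Bigr).
\end{equation}

\subsection{Residuals in intervals}
For an interval $B\subset\RR$, let $|B|_\ast$ be the minimum of its length and one, and put
\[
\cM_{n,\theta}(B)=\frac1n\sum_i1\{e_i(\theta)\in B\}\tilde x_i\tilde x_i^\top,\qquad\cM_\theta(B)=\EE\cM_{n,\theta}(B).
\]

\begin{lemma}[Uniform interval bound]
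\label{lem:interval}
With probability tending to one, for all $\theta\in\RR^p$ and all intervals $B$,
\[
\|\cM_{n,\theta}(B)-\cM_\theta(B)\|\le\Lambda\bigl(\sqrt{|B|_\ast\,p/n}+p/n\bigr).
\]
\end{lemma}

\begin{proof}
The sets $E=\{(x,y):y-x^\top\theta\in B,\ (v^\top\tilde x)^2>t\}$ are Boolean combinations of at most four half-spaces, so they form a class of VC dimension at most $Cp$.
Let $P_n$ be the empirical law.
The relative Vapnik--Chervonenkis inequalities \citep[Theorem~5.1]{boucheron2005} give, with probability tending to one and for all these sets,
\[
|P_n(E)-P(E)|\le C\bigl\{\sqrt{P(E)\,p\log n/n}+p\log n/n\bigr\}.
\]
Here $P(E)\le C|B|_\ast$.
For unit $v$, integration over $0\le t\le t_2$, where $t_2=C\log n$, proves the claimed bound with $(v^\top\tilde x)^2$ truncated at $t_2$.
By sub-Gaussianity, we can choose $t_2$ so that $\EE[(v^\top\tilde x)^21\{(v^\top\tilde x)^2>t_2\}]\le1/n$.
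The last display, with $B=\RR$, then shows that at most $Cp\log n$ observations have $(v^\top\tilde x_i)^2>t_2$.
By \eqref{eq:weighted}, they contribute at most $\Lambda p/n$.
\end{proof}

We record two consequences, valid for all $\theta$ and $c$.
First, $\|\cM_{n,\theta}(B)\|\le C|B|_\ast+\Lambda p/n$.
Integrating over the level sets of a nonincreasing function $\Upsilon\ge0$ gives
\begin{equation}
\label{eq:mono}
\Bigl\|\frac1n\sum_i\Upsilon(|e_i(\theta)-c|)\tilde x_i\tilde x_i^\top\Bigr\|\le C\int_0^1\Upsilon(t)\dd t+\Lambda\frac pn\Upsilon(0).
\end{equation}
Second, let $g$ be right-continuous and of bounded variation.
On each side of zero, $g$ minus its limit at infinity is a signed mixture of indicators of intervals with an endpoint at zero.
Hence, for $\sigma\asymp h$ and $0\le\alpha\le1/2$,
\begin{multline}
\label{eq:bv}
\Bigl\|\int g\Bigl(\frac{t-c}\sigma\Bigr)(\cM_{n,\theta}-\cM_\theta)(\dd t)\Bigr\|\\
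\le\Lambda\{|g(\infty)|+|g(-\infty)|\}\sqrt{\frac pn}+\Lambda\int\Bigl\{(h|t|)^\alpha\sqrt{\frac pn}+\frac pn\Bigr\}|\dd g(t)| .
\end{multline}

We can now fix the data.
Place all data sets on one probability space.
By the Borel--Cantelli lemma and a diagonal argument, every subsequence has a further subsequence along which, almost surely, \eqref{eq:cons}, Lemma~\ref{lem:interval}, and Lemma~\ref{lem:tensor} for each $k$ hold eventually.
It suffices to prove Proposition~\ref{prop:main} for such a realization and an arbitrary sequence $\eta=\eta_n\in\cE_n$, passing to further subsequences when convenient.
From here through the proof of that proposition, all limits are deterministic.

\subsection{Smoothed losses}
Put $\ell_\sigma(t)=\EE\ell(t+\sigma\xi)$ and $g_j(t)=\EE\rho_j(t+\xi)$.
By homogeneity, $\ell_\sigma(t)$ equals $\sigma^\beta\sum_jg_j\{(t-c_j)/\sigma\}$ plus a quadratic.
With $H_k$ the orthonormal Hermite polynomials,
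\begin{equation}
\label{eq:hermite}
\rho_j(t+\xi)=\sum_{k\ge0}\frac{g_j^{(k)}(t)}{\sqrt{k!}}H_k(\xi).
\end{equation}
Define $B_{j,l}(t)^2=\sum_{k>l}k\,g_j^{(k)}(t)^2/k!$.
Let $b=3-\beta$ if $\beta<2$ and $b=2$ if $\beta=2$, so that $b>1$.
Then
\begin{equation}
\label{eq:env}
\begin{gathered}
B_{j,2}(t)\le C(1+|t|)^{-b},\qquad \varepsilon_l:=\max_j\sup_tB_{j,l}(t)\to0\quad(l\to\infty),\\
|g_j^{(k)}(t)|+|t\,g_j^{(k+1)}(t)|\le C_k(1+|t|)^{-b}\quad(k\ge3).
\end{gathered}
\end{equation}
Indeed, $B_{j,2}(t)$ is the $L^2$ distance from $\rho_j'(t+\xi)$ to the affine functions of $\xi$, and it is continuous in $t$.
For large $|t|$, use Taylor's formula on $\{|\xi|\le|t|/2\}$ and a Gaussian tail bound elsewhere.
Away from zero, $\rho_j'''(t)$ is $O(|t|^{\beta-3})$, and it vanishes when $\beta=2$.
This proves the first bound, and Dini's theorem then gives $\varepsilon_l\to0$.
The last bound follows from the first and from $tg_j^{(k+1)}=(\beta-k)g_j^{(k)}-g_j^{(k+2)}$, which is a consequence of homogeneity and the heat equation.

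Let $w_i=\sum_j\{1+|e_i(\theta)-c_j|/h\}^{-b}$.
By \eqref{eq:mono} and \eqref{eq:scales}, $\sum_iw_i\le Cm$ for every $\theta$.
For fixed $M\ge1$, let $\cS_M$ be the set of symmetric matrices with eigenvalues in $[M^{-1},M]$.
For $\Sigma\in\cS_M$, put
\[
\sigma_i^2=\frac{x_i^\top\Sigma x_i}N,\qquad\bar\sigma^2=\frac{\tr(\Sigma S)}N,\qquad
\cH(\theta,\Sigma)=\frac1n\sum_i\ell_{\sigma_i}''\{e_i(\theta)\}x_ix_i^\top+\lambda Q .
\]
Let $G_{n,\sigma}$ be $G_n$ with $\ell$ replaced by $\ell_\sigma$, and put $\zeta_n=\Lambda\sqrt{p/m}+Ch\le\Lambda n^{-\delta/4}$.

\begin{lemma}[Smoothed empirical sums]
\label{lem:smooth}
The following hold uniformly in $\theta\in\RR^p$, $\sigma/h\in[M^{-1},M]$, and $\Sigma\in\cS_M$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\|\nabla^2G_{n,\sigma}(\theta)-I_p\|\le\zeta_n+C\min(1,\|\theta-\theta^\lambda\|)$. Wherever $G_n$ is differentiable, $\|\nabla G_n(\theta)-\nabla G_{n,h}(\theta)\|\le h\zeta_n$.
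\item If $p\ge n^{\delta/4}$, then $\|\cH(\theta,\Sigma)-I_p\|\le o(1)+C\min(1,\|\theta-\theta^\lambda\|)$.
\item Suppose that $p\ge n^{\delta/4}$. Fix $a\in\RR$ and $g\in C^1$ with $|g(t)|+|tg'(t)|\le C(1+|t|)^{-b}$. Then, in spectral norm,
\[
\frac1m\sum_i\Bigl(\frac{\sigma_i}h\Bigr)^ag\Bigl\{\frac{e_i(\theta)-c_j}{\sigma_i}\Bigr\}\tilde x_i\tilde x_i^\top=\Bigl(\frac{\bar\sigma}h\Bigr)^{a+1}F_j(\theta)\int g+o(1),
\]
where $F_j(\theta)=\EE[f(x^\top\theta+c_j\mid x)\tilde x\tilde x^\top]$ has bounded norm.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Apply \eqref{eq:bv} to the constant $\ell_0''$ and to $g_j''$, with $\alpha=\max(3/2-\beta,0)<b-1$.
The limits $g_j''(\pm\infty)$ vanish unless $\beta=2$.
Thus $\nabla^2G_{n,\sigma}(\theta)$ differs from its expectation by at most
\[
\Lambda\bigl(\sqrt{p/n}+h^{\beta-2+\alpha}\sqrt{p/n}+h^{\beta-2}p/n\bigr)\le\Lambda\sqrt{p/m}.
\]
That expectation is $\EE[\psi(x^\top\theta+\sigma\xi\mid x)xx^\top]+\lambda Q$.
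It lies within $Ch+C\min(1,\|\theta-\theta^\lambda\|)$ of $I_p$, because $\psi$ is bounded and Lipschitz.

For the gradient, $(\ell'-\ell_h')(t)=h^{\beta-1}\sum_j(\rho_j'-g_j')\{(t-c_j)/h\}$.
The function $\rho_j'-g_j'$ has locally bounded variation and vanishes at infinity, where its derivative is $O(t^{-2})$.
So \eqref{eq:bv} with $\alpha=1/2$ bounds the deviation from the expectation by $\Lambda(\sqrt{hp/n}+p/n)\le h\Lambda\sqrt{p/m}$.
The expectation has norm at most $Ch^2$, since $t\mapsto\EE[\ell'(y-t)\mid x]$ has the Lipschitz derivative $-\psi(t\mid x)$.

(ii) Here $\sigma_i\asymp\bar\sigma\asymp h$.
Put $v_i=|\sigma_i^2-\bar\sigma^2|/h^2=|\langle\Sigma,x_ix_i^\top-S\rangle|/d$, which is bounded.
Apply the second bound in \eqref{eq:low} with $a_i=\pm w_i$, and use $\|\Sigma\|_F\le M\sqrt p$.
This gives $\sum_iw_iv_i\le\Lambda(\sqrt{pm}+m/\sqrt p)$.
By \eqref{eq:weighted},
\begin{equation}
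\label{eq:replace}
\Bigl\|\frac1m\sum_iw_iv_i\tilde x_i\tilde x_i^\top\Bigr\|\le\Lambda\bigl(\sqrt{p/m}+p^{-1/2}\bigr)\to0 .
\end{equation}
Since $\partial_\sigma\ell_\sigma''=\sigma\ell_\sigma^{(4)}$, \eqref{eq:env} gives $|\ell_{\sigma_i}''(e_i)-\ell_{\bar\sigma}''(e_i)|\le Ch^{\beta-2}w_iv_i$.
As $h^{\beta-2}/n\le1/m$, we obtain $\|\cH(\theta,\Sigma)-\nabla^2G_{n,\bar\sigma}(\theta)\|\to0$, and (i) applies.

(iii) Replacing $\sigma_i$ by $\bar\sigma$ changes the $i$th scalar coefficient by at most $Cw_iv_i$, which is negligible by \eqref{eq:replace}.
After this replacement, the assertion holds for the indicator of a fixed bounded interval, by Lemma~\ref{lem:interval} and the Lipschitz property of $f$.
It therefore holds for step functions.
For any $\epsilon>0$, there is a compactly supported step function that differs from $g$ by at most $C\min\{\epsilon,(1+|t|)^{-b}\}$.
By \eqref{eq:mono}, the resulting error is at most $C\int\min\{\epsilon,(1+|t|)^{-b}\}\dd t+o(1)$.
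Let $\epsilon\downarrow0$.
\end{proof}

\section{Tools on Gaussian space}

This section converts a normal limit for a log-density ratio into statements about total variation and moments.
Here $\gamma=N(0,I_p)$, all objects may depend on $n$, and unmarked expectations are under $\gamma$.
Write $W=\sum_kW_k$ for the decomposition of $W\in L^2(\gamma)$ into Hermite components of degree $k$.
Let $P_tW(z)=\EE W(e^{-t}z+\sqrt{1-e^{-2t}}Z)$ with $Z\sim\gamma$.
Recall that $P_tW=\sum_ke^{-kt}W_k$ and $\EE\|\nabla W\|^2=\sum_kk\EE W_k^2$.

For a sequence of centered, locally Lipschitz functions $W$ and a number $\tau\in[0,\infty)$, consider two properties.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For every $L^2(\gamma)$-bounded sequence $q$ of polynomials of degree at most two, each weak limit point of $(W,q)$ has independent coordinates, and the first has law $N(0,\tau^2)$.
\item $\EE\|\nabla W\|^2$ is bounded, and $\|\nabla W\|^2-\EE\|\nabla W\|^2\to0$ in $L^1(\gamma)$.
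\end{enumerate}
The first lemma adapts the second-order Poincar\'e method of \citet{chatterjee2009} and \citet{nourdin2009} to functions without a Hessian.

\begin{lemma}[Normal limit after smoothing]
\label{lem:clt}
Suppose that $\EE W=0$, $\EE W^2\to\tau^2$, and $\EE\|\nabla W\|^2$ is bounded.
Suppose also that, for each fixed $t>0$, $\|\nabla^2P_tW(z)\|$ is bounded uniformly in $n$ and $z$ and tends to zero in $\gamma$-probability.
Then $W\to_dN(0,\tau^2)$.
If in addition $W_1=W_2=0$ and $\lim_{l\to\infty}\limsup_n\sum_{k>l}k\EE W_k^2=0$, then (a) and (b) hold.
\end{lemma}

\begin{proof}
Fix $t$, and put $F=P_tW$ and $v=\int_0^\infty e^{-s}P_s\nabla F\dd s$.
Gaussian integration by parts gives $\EE[Fg]=\EE[v^\top\nabla g]$ whenever $g$ and $\nabla g$ are square-integrable.
The function $\|\nabla F\|$ has bounded $L^2$ norm and bounded Lipschitz constant, so it is bounded in $L^4$.
Also $\|\nabla^2F\|\to0$ in $L^4$.
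By Jensen's inequality, $\|v\|$ is bounded in $L^4$ and $\|\nabla v\|\to0$ in $L^4$.
The Poincar\'e inequality now gives
\[
\var(v^\top\nabla F)\to0,\qquad\var(\|\nabla F\|^2)\to0,
\]
and $\EE[v^\top\nabla F]=\EE F^2$.

For the first assertion take $q=0$, and for the second let $q$ be as in (a).
In the latter case $\EE v=0$ and $\EE[v^\top\nabla q]=\EE[Fq]=0$.
The constant matrix $A=\nabla^2q$ has bounded Frobenius norm, and $\|\nabla q\|$ is bounded in $L^4$.
Two applications of the Poincar\'e inequality yield
\[
\EE(v^\top\nabla q)^2\le2\EE[\|\nabla v\|^2\|\nabla q\|^2]+2\EE\|Av\|^2\le o(1)+2\|A\|_F^2\EE\|\nabla v\|^2\to0 .
\]
In both cases, for fixed $s'$, the function $\chi(s)=\EE e^{\mathrm isF+\mathrm is'q}$ satisfies
\[
\chi'(s)=-\EE[(s\,v^\top\nabla F+s'v^\top\nabla q)e^{\mathrm isF+\mathrm is'q}]=-s\,\EE[F^2]\chi(s)+o(1),
\]
locally uniformly in $s$.
Hence $\chi(s)=e^{-s^2\EE F^2/2}\chi(0)+o(1)$.
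Since $\EE(W-F)^2\le t\EE\|\nabla W\|^2$, letting $t\downarrow0$ proves the normal limit and (a).
The tail condition gives $\lim_{t\downarrow0}\limsup_n\EE\|\nabla W-\nabla F\|^2=0$.
Together with $\var(\|\nabla F\|^2)\to0$, this proves (b).
\end{proof}

A normal limit under $\gamma$ does not by itself prevent $e^{-W}\gamma$ from placing mass on $\gamma$-negligible sets.
The second lemma excludes this by a Poincar\'e inequality, and then argues as in Le Cam's theory of contiguity.

\begin{lemma}[Total variation and moments]
\label{lem:tv}
Suppose that (a) and (b) hold, and that $\pi\propto e^{-W}\gamma$ is a probability law satisfying a Poincar\'e inequality with a bounded constant.
Then
\[
\|\EE_\pi z\|+\|\var_\pi(z)-I_p\|_F\to0 .
\]
Moreover, both $\|\pi-N\{\EE_\pi z,\var_\pi(z)\}\|_{\TV}$ and $\inf_{\mu,\Sigma\succ0}\|\pi-N(\mu,\Sigma)\|_{\TV}$ tend to $2\Phi(\tau/2)-1$.
\end{lemma}

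\begin{proof}
Let $Z_n=\EE e^{-W}\ge1$.
Take a smooth cutoff $0\le\chi\le1$ that equals one on $[-R,R]$, vanishes outside $[-R-1,R+1]$, and has $|\chi'|\le2$.
The Poincar\'e inequality for $\chi(W)$ under $\pi$, multiplied by $Z_n$, reads
\[
\EE[e^{-W}\chi(W)^2]-Z_n^{-1}\{\EE[e^{-W}\chi(W)]\}^2\le C\,\EE[e^{-W}\chi'(W)^2\|\nabla W\|^2].
\]
By (b), the right side is at most $C\EE[e^{-W}\chi'(W)^2]+o(1)$.
Let $n\to\infty$ using (a), and then let $R\to\infty$.
We obtain $e^{\tau^2/2}\le e^{\tau^2}\liminf Z_n^{-1}$.
With Fatou's lemma, this shows that $Z_n\to e^{\tau^2/2}$.
Thus $e^{-W}/Z_n$ converges in law, together with its mean, to $e^{\tau\xi-\tau^2/2}$, and it is therefore uniformly integrable.
Consequently,
\begin{equation}
\label{eq:tvlimit}
\|\pi-\gamma\|_{\TV}\to\tfrac12\EE|e^{\tau\xi-\tau^2/2}-1|=2\Phi(\tau/2)-1 .
\end{equation}

Let $q$ be as in (a).
By independence in the limit and uniform integrability, $\EE_\pi g(q)-\EE g(q)\to0$ for bounded continuous $g$.
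In particular, $q$ is tight under $\pi$.
For linear $q$, the Poincar\'e inequality bounds $\var_\pi q$, and tightness then bounds $\EE_\pi q^2$.
As the sequence is arbitrary, $\|\EE_\pi zz^\top\|$ is bounded.
For quadratic $q$, it follows that $\var_\pi q\le C\EE_\pi\|\nabla q\|^2$ is bounded, and again so is $\EE_\pi q^2$.
Hence $\EE_\pi q-\EE q\to0$ for every such sequence.
By duality, $\|\EE_\pi z\|+\|\EE_\pi zz^\top-I_p\|_F\to0$, which proves the moment assertion.
Pinsker's inequality and the formula for Gaussian relative entropy give
\begin{equation}
\label{eq:gausstv}
\|N(\mu,\Sigma)-N(0,I_p)\|_{\TV}\le C(\|\mu\|+\|\Sigma-I_p\|_F).
\end{equation}
So \eqref{eq:tvlimit} also holds with $\gamma$ replaced by the moment-matched Gaussian.

It remains to bound $\|\pi-\gamma'\|_{\TV}$ from below for any sequence $\gamma'=N(\mu,\Sigma)$, when $\tau>0$.
We argue along subsequences.
If $\|\gamma-\gamma'\|_{\TV}\to1$, uniform integrability of $\dd\pi/\dd\gamma$ gives $\|\pi-\gamma'\|_{\TV}\to1$.
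Otherwise, we may assume that the Hellinger affinity
\[
\prod_l\Bigl(\frac{2\sqrt{s_l}}{1+s_l}\Bigr)^{1/2}\exp\{-\mu^\top(I_p+\Sigma)^{-1}\mu/4\}\ \ge\ 1-\|\gamma-\gamma'\|_{\TV}
\]
is bounded away from zero, where the $s_l$ are the eigenvalues of $\Sigma$.
Then $\|\Sigma^{-1}\|$, $\|\Sigma-I_p\|_F$, and $\|\mu\|$ are bounded.
So $q=\log(\dd\gamma'/\dd\gamma)$ is as in (a), and $e^q$ is uniformly integrable because $\EE[qe^q]$ is bounded.
By (a), $W\to_dN(0,\tau^2)$ under $\gamma'$, while $W\to_dN(-\tau^2,\tau^2)$ under $\pi$.
The event $\{W\le-\tau^2/2\}$ gives $\liminf\|\pi-\gamma'\|_{\TV}\ge2\Phi(\tau/2)-1$.
\end{proof}

\section{Proofs for Section~\ref{sec:main}}
\label{supp:main}

This section verifies the conditions of the preceding lemmas for the posterior.
We take $r_n\equiv0$ until the last step of the proof of Proposition~\ref{prop:main}.
Put $\theta_u=\check\theta+u/\sqrt N$ and $U(u)=N\{G_n(\theta_u)-G_n(\check\theta)\}$.
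The posterior law of $u$ is $\pi\propto e^{-U}$, and $U$ is $\kappa$-strongly convex with its minimum at zero.

\subsection{A Gaussian reference law}
As in \citet{katsevich2024}, we expand around the variational Gaussian, whose optimality conditions remove the Hermite components of degrees one and two.
Over invertible matrices $A$, the function $(\mu,A)\mapsto\EE U(\mu+AZ)-\log|\det A|$ attains its minimum, because $U(u)\ge\kappa\|u\|^2/2$.
Let $\gamma_0=N(\mu_0,\Sigma_0)$ be the law of $\mu+AZ$ at a minimizer.
The first-order conditions and Gaussian integration by parts give
\begin{equation}
\label{eq:vi}
\EE_{\gamma_0}\nabla U=0,\qquad\EE_{\gamma_0}[\nabla U(u)(u-\mu_0)^\top]=I_p,\qquad\cH(\theta_{\mu_0},\Sigma_0)=\Sigma_0^{-1}.
\end{equation}

\begin{lemma}[Location and conditioning]
\label{lem:cond}
Suppose that $p\ge n^{\delta/4}$.
For large $n$, both $\nu=\pi$ and $\nu=\gamma_0$ satisfy $\|\EE_\nu u\|^2\le p/\kappa$ and $\var_\nu(u)\in\cS_C$.
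Moreover, $\|\Sigma_0-I_p\|\to0$.
\end{lemma}

\begin{proof}
For both laws, $\kappa\EE_\nu\|u\|^2\le\EE_\nu[u^\top\nabla U]=p$.
Let $f_i$ be the continuous, log-concave density of $e_i(\theta_u)$ under $\nu$, and put
\[
\cH_\nu=\frac1n\sum_i\Bigl\{\int f_i(t)\,\ell''(\dd t)\Bigr\}x_ix_i^\top+\lambda Q,\qquad L=\|\cH_\nu\|\in[\kappa,\infty).
\]
We have $\cH_\nu^{-1}\preceq\var_\nu(u)\preceq\kappa^{-1}I_p$.
For $\gamma_0$, this follows from \eqref{eq:vi}.
For $\pi$, integration by parts gives $\cH_\pi=\EE_\pi[\nabla U\nabla U^\top]$, so the two bounds are the Cram\'er--Rao inequality and \eqref{eq:slc}.
The standard deviation $s_i$ of $f_i$ therefore satisfies $h_0\le s_i\le Ch$, where $h_0=h/\sqrt{2L}$.

A log-concave density on $\RR$ with mean zero and variance one is at most $Ce^{-|t|/C}$ for a universal $C$ \citep[see][]{brazitikos2014}.
The mean of $f_i$ is $e_i(\bar\theta)$, where $\bar\theta=\EE_\nu\theta_u$.
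If $\beta>1$, then $\ell''$ has a density bounded by $C+C\sum_j|t-c_j|^{\beta-2}$.
If $\beta=1$, it consists of a constant density and atoms at the knots.
Hence $\int f_i(t)\ell''(\dd t)\le C+C\sum_j\Upsilon(|e_i(\bar\theta)-c_j|)$, where
\[
\Upsilon(t)=(h_0+t)^{\beta-2}\quad(\beta>1),\qquad\Upsilon(t)=(h_0+t)^{-1}e^{-t/(Ch)}\quad(\beta=1).
\]
In either case, \eqref{eq:mono} gives
\[
L\le C\log(2+h/h_0)+\frac{\Lambda p}{nh_0}\le C\log(2+L)+o(1)\sqrt L .
\]
Thus $L\le C$, and $\var_\nu(u)\in\cS_C$.
Finally, $\|\theta_{\mu_0}-\theta^\lambda\|\le Ch+\Lambda\sqrt{p/n}\to0$.
Lemma~\ref{lem:smooth}(ii) and \eqref{eq:vi} then give $\|\Sigma_0^{-1}-I_p\|\to0$.
\end{proof}

\subsection{The non-quadratic part of the log-posterior}
The next lemma identifies $\tau_n^2$ as a variance.

\begin{lemma}[Hermite components]
\label{lem:chaos}
Suppose that $p\ge n^{\delta/4}$, $\Sigma\in\cS_M$, and $\|\mu\|^2\le Mp$, with $M$ fixed.
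Let $U_k$ be the Hermite components of $z\mapsto U(\mu+\Sigma^{1/2}z)$.
Then
\[
\EE U_3^2\ge\tau_n^2/C-o(1),\qquad\sum_{k\ge3}k\EE U_k^2\le C\tau_n^2+o(1),
\]
and $\sum_{k>l}k\EE U_k^2\le C\varepsilon_l\tau_n^2+o(1)$ for $l\ge4$, with $C$ independent of $l$.
If $\|\Sigma-I_p\|\to0$ and $\tau_n$ is bounded, then $\sum_{k\ge3}\EE U_k^2=\tau_n^2+o(1)$.
\end{lemma}

\begin{proof}
Evaluate $e_i$ and $w_i$ at $\theta_\mu$, and note that $\|\theta_\mu-\theta^\lambda\|\to0$.
With the unit vectors $\omega_i=-\Sigma^{1/2}x_i/(\sqrt N\sigma_i)$, the $i$th residual is $e_i+\sigma_i\omega_i^\top z$.
By \eqref{eq:hermite}, for $k\ge3$,
\[
U_k(z)=\sum_ia_{ik}H_k(\omega_i^\top z),\qquad a_{ik}=\frac{\eta\sigma_i^\beta}{\sqrt{k!}}\sum_jg_j^{(k)}\Bigl(\frac{e_i-c_j}{\sigma_i}\Bigr).
\]
Since $\EE[H_k(\omega^\top Z)H_k(\omega'^\top Z)]=(\omega^\top\omega')^k$ for unit vectors, $\EE U_k^2=\|\sum_ia_{ik}\omega_i^{\otimes k}\|_F^2$.

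First fix $k\ge3$, and put $\bar a_i=a_{ik}(h/\sigma_i)^k$.
Then
\begin{equation}
\label{eq:sandwich}
\EE U_k^2=d^{-k}\Bigl\|(\Sigma^{1/2})^{\otimes k}\sum_i\bar a_ix_i^{\otimes k}\Bigr\|_F^2 .
\end{equation}
We bound the error terms in \eqref{eq:high}.
By \eqref{eq:env} and \eqref{eq:scales}, $\|\bar a\|_1\le C\eta h^\beta m\le Cp$.
The first column of the matrix in Lemma~\ref{lem:smooth}(iii) gives
\[
\frac1p\Bigl\|\sum_i\bar a_i\tilde x_i\Bigr\|\le Ch^{\beta-1}\Bigl\{\sum_j\Bigl|\int g_j^{(k)}\Bigr|+o(1)\Bigr\}\to0 .
\]
For $\beta>1$, this limit holds because $h\to0$.
For $\beta=1$, it holds because $g_j''$ is a multiple of the normal density, so the integrals vanish.
Thus
\begin{equation}
\label{eq:diag}
d^{-k/2}\Bigl\|\sum_i\bar a_ix_i^{\otimes k}\Bigr\|_F=\{1+o(1)\}\|\bar a\|+o(1).
\end{equation}
In $\|\bar a\|^2$, products involving two distinct knots contribute $O(h^b\eta^2h^{2\beta}m)$, since each residual is at a distance bounded below from one of them.
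Lemma~\ref{lem:smooth}(iii) with $g=(g_j^{(k)})^2$ therefore gives
\begin{equation}
\label{eq:sumsq}
\|\bar a\|^2=\eta^2h^{2\beta}m\Bigl\{\Bigl(\frac{\bar\sigma}h\Bigr)^{2\beta+1-2k}\sum_j\frac{f^\lambda(c_j)}{k!}\int(g_j^{(k)})^2+o(1)\Bigr\}.
\end{equation}

Away from zero, the Fourier transform of $\max(\pm t,0)^\beta$ is $\Gamma(\beta+1)(\pm\mathrm is)^{-\beta-1}$.
So that of $\rho_j$ has squared modulus $A_j|s|^{-2\beta-2}$.
As $g_j^{(k)}\in L^1\cap L^2$, Plancherel's theorem yields
\begin{equation}
\label{eq:planch}
\int(g_j^{(k)})^2=\frac{A_j}{2\pi}\int|s|^{2k-2\beta-2}e^{-s^2}\dd s=\frac{A_j}{2\pi}\Gamma(k-\beta-1/2).
\end{equation}
Equations \eqref{eq:sandwich}--\eqref{eq:planch} show that $\tau_n^2/C_k-o(1)\le\EE U_k^2\le C_k\tau_n^2+o(1)$.

Next we bound the components with $k\ge5$, uniformly in $k$.
Since $\Sigma\in\cS_M$, the bounds on norms and inner products in Lemma~\ref{lem:tensor} give, for every $v\in\RR^n$,
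\[
\Bigl\|\sum_iv_i\omega_i^{\otimes5}\Bigr\|_F^2\le M^5\Bigl\|\sum_i\frac{v_i\,x_i^{\otimes5}}{(x_i^\top\Sigma x_i)^{5/2}}\Bigr\|_F^2\le C\|v\|^2+\Lambda p^{-5/2}\|v\|_1^2 .
\]
Take $v_i=a_{ik}\xi_i$, where $(\xi_i)$ is centered Gaussian with covariances $(\omega_i^\top\omega_{i'})^{k-5}$, and average.
This gives $\EE U_k^2\le C\sum_ia_{ik}^2+\Lambda p^{-5/2}(\sum_i|a_{ik}|)^2$.
By \eqref{eq:env}, $(\sum_{k>l}ka_{ik}^2)^{1/2}\le C\eta h^\beta\min(w_i,\varepsilon_l)$.
Minkowski's inequality then yields, for $l\ge4$,
\[
\sum_{k>l}k\EE U_k^2\le C\varepsilon_l\eta^2h^{2\beta}m+\Lambda p^{-5/2}(\eta h^\beta m)^2\le C\varepsilon_l\tau_n^2+\Lambda p^{-1/2}.
\]
This proves the three inequalities.

Finally, suppose that $\|\Sigma-I_p\|\to0$ and $\tau_n$ is bounded.
Then $\bar\sigma/h\to1$, and \eqref{eq:sandwich}--\eqref{eq:planch} give, for each fixed $k\ge3$,
\[
\EE U_k^2=\eta^2nh^{2\beta+1}\,\frac{\Gamma(k-\beta-1/2)}{2\pi\,k!}\sum_jA_jf^\lambda(c_j)+o(1).
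\]
The tail bound allows us to sum over $k$.
With $t_k=\Gamma(k-\beta-1/2)/\{(\beta+1/2)(k-1)!\}$, we have $t_k-t_{k+1}=\Gamma(k-\beta-1/2)/k!$ and $t_k\to0$.
The series therefore sums to $t_3=\Gamma(5/2-\beta)/(2\beta+1)$.
Substituting $h^2=d/(\eta n)$ gives \eqref{eq:tau}.
\end{proof}

\subsection{Distance to the Gaussian family}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
By passing to subsequences, we may assume that one of three cases holds.

\emph{Case 1: $p<n^{\delta/4}$.}
By \eqref{eq:scales}, $\tau_n^2\le Cp^2/m\to0$.
Let $\theta'$ minimize $G_{n,h}$.
Strong convexity, \eqref{eq:cons}, and Lemma~\ref{lem:smooth}(i) give $\|\theta'-\theta^\lambda\|\le C\zeta_n$.
Let $W$ be the centered version of $NG_n(\theta'+z/\sqrt N)-\|z\|^2/2$.
The two bounds in Lemma~\ref{lem:smooth}(i) give, for almost every $z$,
\[
\|\nabla W(z)\|\le\sqrt Nh\zeta_n+C\|z\|(\zeta_n+\|z\|/\sqrt N).
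\]
Hence $\EE W^2\le\EE\|\nabla W\|^2\le Cp\zeta_n^2\to0$.
Properties (a) and (b) hold with $\tau=0$, and Lemma~\ref{lem:tv} proves both assertions.
It also shows that $\|\var_\pi(u)-I_p\|\to0$.

In the remaining cases $p\ge n^{\delta/4}$.
If $W(z)$ equals $U(\mu+\Sigma^{1/2}z)-\|z\|^2/2$ up to a constant, then
\begin{equation}
\label{eq:PtW}
\nabla^2P_tW(z)=e^{-2t}\bigl[\Sigma^{1/2}\,\cH\{\theta_{\mu+e^{-t}\Sigma^{1/2}z},\,(1-e^{-2t})\Sigma\}\,\Sigma^{1/2}-I_p\bigr].
\end{equation}
For fixed $t>0$ and $\Sigma\in\cS_M$, this is uniformly bounded by Lemma~\ref{lem:smooth}(ii).

\emph{Case 2: $\tau_n\to\tau<\infty$.}
Take $(\mu,\Sigma)=(\mu_0,\Sigma_0)$ and center $W$.
By \eqref{eq:vi}, $W=\sum_{k\ge3}U_k$.
The parameter value in \eqref{eq:PtW} is within $o(1)+C\|z\|/\sqrt N$ of $\theta^\lambda$, and $\EE\|z\|^2/N\to0$.
Since $\|\Sigma_0-I_p\|\to0$, Lemma~\ref{lem:smooth}(ii) shows that $\|\nabla^2P_tW\|\to0$ in probability.
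Lemmas~\ref{lem:cond} and~\ref{lem:chaos} verify the other hypotheses of Lemma~\ref{lem:clt}, so (a) and (b) hold.
The posterior law of $z$ is proportional to $e^{-W}N(0,I_p)$ and has a bounded Poincar\'e constant by \eqref{eq:slc}.
Lemma~\ref{lem:tv} proves both assertions.

\emph{Case 3: $\tau_n\to\infty$.}
It suffices to show that the infimum tends to one.
Suppose instead that $\|\pi-\gamma\|_{\TV}\le1-\epsilon$ along a subsequence, for Gaussian laws $\gamma=N(\mu,\Sigma)$ and a fixed $\epsilon>0$.
Then any set of probability at least $1-\epsilon/2$ under one law has probability at least $\epsilon/2$ under the other.

For a unit vector $v$, Lemma~\ref{lem:cond} and log-concavity show that $v^\top u$ has bounded variance and bounded density under $\pi$.
By Chebyshev's inequality, $v^\top u$ therefore falls in an interval of bounded length about $\EE_\pi v^\top u$ with $\gamma$-probability at least $\epsilon/2$.
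This bounds $v^\top\Sigma v$, and then $|v^\top(\mu-\EE_\pi u)|$, from above.
Likewise, $|v^\top(u-\mu)|\le(2v^\top\Sigma v/\epsilon)^{1/2}$ with $\pi$-probability at least $\epsilon/2$, which bounds $v^\top\Sigma v$ from below.
Thus $\Sigma\in\cS_M$ and $\|\mu\|^2\le Mp$ for a fixed $M$.

Let $W=\log(\dd\gamma/\dd\pi)$, viewed as a function of $z=\Sigma^{-1/2}(u-\mu)$, and put $s_W^2=\var_\gamma W$.
Since $W_k=U_k$ for $k\ge3$, Lemma~\ref{lem:chaos} gives
\[
s_W^2\ge\tau_n^2/C\to\infty,\qquad\EE\|\nabla W\|^2\le2s_W^2+C\tau_n^2\le Cs_W^2 .
\]
By \eqref{eq:PtW}, the first part of Lemma~\ref{lem:clt} applies to $(W-\EE W)/s_W$, which therefore converges in law to $N(0,1)$.
Hence $\gamma(|W|\le R)\to0$ for every fixed $R$.
Also $\gamma(W<-R)\le e^{-R}$, because $\EE_\gamma e^{-W}=1$.
It follows that
\[
\epsilon\le1-\|\pi-\gamma\|_{\TV}=\EE_\gamma\min(1,e^{-W})\le2e^{-R}+o(1),
\]
which is a contradiction for large $R$.

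\emph{The prior factor.}
In all three cases, $\var_\pi(u)\in\cS_C$.
For general $r_n$, the posterior law of $u$ is $\pi'\propto e^{r_n(\theta_u)}\pi$.
By \eqref{eq:slc} and Jensen's inequality,
\begin{equation}
\label{eq:prior}
\EE_\pi(\dd\pi'/\dd\pi-1)^2\le\exp\{2L_n^2/(\kappa N)\}-1\to0 .
\end{equation}
So $\|\pi'-\pi\|_{\TV}\to0$.
Put $\bar u=u-\EE_\pi u$.
By \eqref{eq:slc}, the variances of $v^\top\bar u$ and $\bar u^\top A\bar u$ under $\pi$ are bounded uniformly over $\|v\|\le1$ and $\|A\|_F\le1$.
Cauchy--Schwarz and \eqref{eq:prior} show that the means of $\pi$ and $\pi'$ differ by $o(1)$ in Euclidean norm, and their covariances by $o(1)$ in Frobenius norm.
By \eqref{eq:gausstv}, the two moment-matched Gaussians are within $o(1)$ in total variation.
Both assertions therefore pass from $\pi$ to $\pi'$.
\end{proof}

\subsection{Calibration and coverage}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
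The map $\theta\mapsto\sqrt n(\theta_{\mathrm{calib}}^{(\eta)}-\tilde\theta_n)$ is an affine bijection that sends $N(\theta_{\GB},\Sigma_{\post})$ to $N(0,V_n)$.
Hence $\Delta_n(\eta)=\|\Pi_n^\eta-N(\theta_{\GB},\Sigma_{\post})\|_{\TV}$.
A singular affine map has error one.
The preimages of $N(0,V_n)$ under nonsingular affine maps are exactly the nondegenerate Gaussian laws.
So $\Delta_n^\ast(\eta)$ is the infimum in Proposition~\ref{prop:main}, and both limits follow.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
We have $\tau_n(\eta)^4\asymp R_n(\eta)$ uniformly in $\eta$.
The function $t\mapsto2\Phi(t/2)-1$ is a continuous increasing bijection from $[0,\infty)$ to $[0,1)$.
Both parts now follow from Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:coverage}]
Theorem~\ref{thm:main} gives $\Delta_n(\eta_n)\to_p0$.
Thus the conditional law of $\sqrt n\,v_n^\top(\theta_{\mathrm{calib}}^{(\eta_n)}-\tilde\theta_n)/(v_n^\top V_nv_n)^{1/2}$ converges to $N(0,1)$ in total variation, in probability.
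Its $\alpha/2$ and $1-\alpha/2$ quantiles converge in probability to the normal quantiles.
Slutsky's lemma and the symmetry of the normal law give the result.
\end{proof}

\section{Proof for Section~\ref{sec:plugin}}
\label{supp:plugin}

\begin{proof}[Proof of Proposition~\ref{prop:plugin}]
In the notation of the proof of Proposition~\ref{prop:main}, \eqref{eq:slc} gives $\EE_\pi\|\bar u\|^8\le Cp^4$.
By \eqref{eq:prior} and Cauchy--Schwarz, $\EE_{\pi'}\|\bar u\|^4\le Cp^2$.
That proof also gives $\var_{\pi'}(u)\succeq C^{-1}I_p$.
The constants do not depend on the sequence of learning rates.
Hence, with probability tending to one, $z=\Sigma_{\post}^{-1/2}(\theta-\theta_{\GB})$ satisfies $\EE[\|z\|^4\mid\cD_n]\le Cp^2$ for every $\eta\in\cE_n$.

Let $\bar z$ and $\hat S$ be the averages of $z$ and $zz^\top$ over the pilot draws.
On this event,
\[
\EE[\|\bar z\|^2\mid\cD_n]=p/D_n,\qquad\EE[\|\hat S-I_p\|_F^2\mid\cD_n]\le Cp^2/D_n .
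\]
The sample covariance of $z$ is $\hat S-\bar z\bar z^\top$.
By \eqref{eq:gausstv},
\[
\|N(\hat\theta_{\GB},\hat\Sigma_{\post})-N(\theta_{\GB},\Sigma_{\post})\|_{\TV}\to_p0 .
\]
Affine invariance gives $\hat\Delta_n=\|\Pi_n^{\eta_n}-N(\hat\theta_{\GB},\hat\Sigma_{\post})\|_{\TV}$.
The triangle inequality and Proposition~\ref{prop:main} complete the proof.
\end{proof}

\end{document}
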